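\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sI}{\mathsf{I}}\newcommand{\sW}{\mathsf{W}}\newcommand{\sD}{\mathsf{D}}
\newcommand{\sB}{\mathsf{B}}\newcommand{\sG}{\mathsf{G}}\newcommand{\sR}{\mathsf{R}}
\newcommand{\sZ}{\mathsf{Z}}\newcommand{\sS}{\mathsf{S}}\newcommand{\sP}{\mathsf{P}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cA}{\mathcal{A}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\fa}{\mathfrak{a}}\newcommand{\fb}{\mathfrak{b}}
\newcommand{\lto}{\rightsquigarrow}

\begin{document}
\title{Exact Error Rates of Multi-Attribute Differential Graph Learning and the Leakage of the Shared Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

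\begin{abstract}
The difference of two Gaussian precision matrices is commonly estimated by minimizing a lasso or group lasso penalized D-trace loss. Available guarantees require more samples than there are changed edges, while the method is used with far fewer. We determine its exact behavior on dense random multi-attribute graphs in which a constant fraction of all node pairs changes. The sample sizes are proportional to the dimension. When they do not exceed it, the results concern the iterates of the usual algorithms. Each estimated block is asymptotically a soft-thresholded sum of a multiple of the true change, a multiple of the block shared by the two models, and Gaussian noise. The coefficients are the unique solution of five scalar equations. This yields the ROC curve of the zero-threshold edge rule without an irrepresentability condition. We deduce that the shared graph leaks into the estimate and attracts false discoveries, and we quantify the gain of group lasso over lasso. Finally, we remove the leakage using only the data, which gives asymptotically exact $p$-values and false discovery control.
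\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} a multi-attribute (MA) Gaussian graphical model, each of $p$ nodes carries a random vector in $\R^m$. The precision matrix $\Omega$ has size $d=mp$, and nodes $k$ and $l$ are joined when its $m\times m$ block $\Omega^{(kl)}$ is nonzero. Given two models $\Omega_x$ and $\Omega_y$, the differential graph joins $k$ and $l$ when the corresponding block of $\Delta^*=\Omega_y-\Omega_x$ is nonzero. Direct methods estimate $\Delta^*$ without estimating either model, so both models may be dense.

Tugnait \cite{T23} studies the group lasso penalized D-trace estimator for this problem. He stresses that the theory should cover the rule that is implemented, which reports an edge whenever an estimated block is nonzero, and that this rule should not involve an unknown threshold. His recovery theorem assumes an irrepresentability condition and at least of order $s^2\ln p$ samples, where $s$ is the number of changed edges. His experiments lie in a different regime. There, $5\%$ of all pairs change, up to half of all pairs are shared edges, and the sample size for the ROC curves is comparable to $d$. With $s\asymp p^2$ the theorem asks for $p^4\ln p$ samples, and \cite{T23} observes that these experiments appear to fall below its bound.

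This paper analyzes the regime of those experiments and answers three questions. What are the error rates of the implemented rule? Is direct estimation insensitive to the graph that the two models share? Can false discoveries be controlled using only known quantities?

\subsection{Related Work}
Direct estimation of $\Delta^*$ is studied in \cite{ZCL,YXCD,JWL,XG} for single-attribute (SA) models, in \cite{ZWK} for functional data, and in \cite{T23,T25} for MA models. Tests for individual changes are given in \cite{XCC,KLK,HKS}. These analyses rely on sparsity relative to the sample size, and they do not give error rates when $s\asymp p^2$ and $n\asymp p$.

Exact limits are known for penalized regression with Gaussian designs \cite{BM} and rotationally invariant designs \cite{RSF,GAK,LAP}. Our fixed-point system is patterned on vector approximate message passing \cite{RSF}, and our data-driven choice of $\tau$ parallels \cite{LS}. Those theorems do not apply here. The design $\hat\Sigma_y\otimes\hat\Sigma_x$ acts on $d^2$ unknowns but is built from only $O(d^2)$ random variables. It also depends on the signal, and the noise comes from the same samples.

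Our diagram expansions are the graph matrices of \cite{AMP}. Their Gaussian limits are of the type found in \cite{JN}, and their use for iterative algorithms follows Jones and Pesenti \cite{JP}, who treat vector iterates. That an entrywise nonlinearity acts as a linear term plus free noise is shown in \cite{CS,SW}; see also \cite{BH}. The representation of Wigner matrices by creation operators is due to Voiculescu; see \cite{NS}. A free-probabilistic state evolution for a different problem appears in \cite{CE}.

\subsection{Our Contributions}
Theorem 1 gives the limiting joint law of the true and estimated blocks, and with it the ROC curve, for both group lasso and lasso. Theorem 2 shows that the shared graph enters this law, and that it raises the false positive rate on shared edges. It also proves, at the low false alarm end of the ROC curve, the advantage of group lasso that \cite{T23} observed numerically. Theorem 3 gives a corrected statistic that is calibrated from the data.

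The proof passes to a convex problem on a Hilbert space on which both matrix multiplication and blockwise thresholding act. When a sample size is below $d$, the Hessian of this problem has a kernel. We show that every minimizing sequence nevertheless converges (Lemma 8).

\subsection{Outline and Notation}
Sec.~\ref{model} describes the loss and the model. Sec.~\ref{system} describes the algorithms, the fixed-point system and the calibration. The theorems are stated in Sec.~\ref{TA}, illustrated in Sec.~\ref{ex} and proved in the Appendices.

We write $\|A\|$, $\|A\|_F$, $\|A\|_1$ and $\|A\|_\infty$ for the operator, Frobenius, entrywise $\ell_1$ and entrywise maximum norms. For $d\times d$ matrices, $A[kl]=\sqrt p\,A^{(kl)}$ is a rescaled block and $\ip{A}{A'}=d^{-1}\tr(A^\top A')$. For random $m\times m$ matrices, $\ip{\mathsf A}{\mathsf A'}=m^{-1}\E\,\tr(\mathsf A^\top\mathsf A')$. The associated norms are written $|\cdot|$, and $\Pi_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$. A \emph{standard block} has i.i.d.\ $N(0,1/m)$ entries. Random quantities converge in probability as $p\to\infty$, and w.h.p.\ means with probability tending to one.

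\section{Penalized D-Trace Loss and Random Graph Model}\label{model}
Given $\Omega_x$ and $\Omega_y$, we observe independent i.i.d.\ samples of sizes $n_j$ from $N(0,\Sigma_j)$, where $\Sigma_j=\Omega_j^{-1}$ and $j\in\{x,y\}$. Let $\hat\Sigma_j$ be the sample covariances, let $B=\hat\Sigma_x-\hat\Sigma_y$, and define the operator $\hat\Gamma A=\hat\Sigma_xA\hat\Sigma_y$. The penalized loss is
\begin{equation}\label{loss}
L_\lambda(\Delta)=\tfrac12\tr(\hat\Sigma_x\Delta\hat\Sigma_y\Delta^\top)-\tr(\Delta B)+\frac{\lambda}{\sqrt p}\sum_{k,l=1}^p\rho(\Delta^{(kl)}),\qquad\lambda>0 .
\end{equation}
For group lasso \cite{T23}, $\rho=\|\cdot\|_F$ and its dual norm is $\rho^*=\|\cdot\|_F$. For lasso \cite{JWL}, $\rho=\|\cdot\|_1$ and $\rho^*=\|\cdot\|_\infty$. A \emph{group} is a whole block in the first case and a single entry in the second. Its size is $m_0\in\{m^2,1\}$. The proximal map $\eta_\theta$ of $\theta\rho$ multiplies each group $g$ by $(1-\theta/\|g\|_F)_+$. It acts on $d\times d$ matrices by $(\eta_\theta A)[kl]=\eta_\theta(A[kl])$.

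As in \cite{T23}, an estimate $\hat\Delta$ \emph{selects} the pair $\{k,l\}$, $k\ne l$, if
\begin{equation}\label{rule}
(\hat\Delta+\hat\Delta^\top)^{(kl)}\neq0 .
\end{equation}
We keep $m$ and $\lambda$ fixed and assume the following.
\begin{itemize}
\item[(A1)] $n_j/d\to\delta_j\in(0,\infty)$. We put $\delta=\min(\delta_x,\delta_y)$.
\item[(A2)] $\Omega_x=\gamma I+W+\Xi$ and $\Omega_y=\Omega_x+\Delta^*$, where $\gamma$ is a constant, all matrices are symmetric, and $\|\Xi\|\to0$. The diagonal blocks of $W$ and $\Delta^*$ vanish. The pairs $(W[kl],\Delta^*[kl])$, $k<l$, are i.i.d.\ copies of a bounded pair $(\sW,\sD)$. This pair has the same law as $(\sW^\top,\sD^\top)$, and as $(O\sW O',O\sD O')$ for all signed permutation matrices $O,O'$.
\item[(A3)] $\Omega_x,\Omega_y\succeq c_0I$ w.h.p., for a constant $c_0>0$.
\end{itemize}
A pair with $\sD=0$ and $\sW\ne0$ is a \emph{shared edge}. Put $\pi_0=P(\sD=0)$, $\sW_x=\sW$, $\sW_y=\sW+\sD$, and $v_{ij}=\ip{\sW_i}{\sW_j}$ for $i,j\in\{x,y\}$.

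\section{Optimization and the Fixed-Point System}\label{system}
\subsection{Algorithms}
We consider the two algorithms used in \cite{T23}, started at zero, with a fixed parameter $\nu>0$. Proximal gradient descent (PGD) is
\[
\Delta^{(i+1)}=\eta_{\nu\lambda}\big(\Delta^{(i)}+\nu(B-\hat\Gamma\Delta^{(i)})\big),
\]
where we require $\nu\|\hat\Sigma_x\|\|\hat\Sigma_y\|\le1$ w.h.p. The alternating direction method of multipliers (ADMM) is
\[
X^{(i+1)}=(1+\nu\hat\Gamma)^{-1}(\nu B+\Delta^{(i)}-U^{(i)}),\quad
\Delta^{(i+1)}=\eta_{\nu\lambda}(X^{(i+1)}+U^{(i)}),\quad
U^{(i+1)}=U^{(i)}+X^{(i+1)}-\Delta^{(i+1)} .
\]
Throughout, $\hat\Delta$ denotes either of the following.
\begin{itemize}
\item[(E1)] The exact minimizer of (\ref{loss}), when $\delta>1$.
\item[(E2)] The PGD or ADMM iterate $\Delta^{(i_p)}$, for any $\delta>0$, where $i_p\to\infty$ sufficiently slowly. That is, the results hold for every $i_p\to\infty$ that stays below a certain sequence $\bar\imath_p\to\infty$.
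\end{itemize}
Case (E2) amounts to letting $p\to\infty$ first and the number of iterations second.

\subsection{The System}
Appendix \ref{appA} shows that the empirical law of the $d^2$ eigenvalues of $\hat\Gamma$ tends to a compactly supported law $\mu$. It also constructs a Hilbert space with vectors $\sI,\sW,\sD,\sB$, a bounded operator $\Gamma\succeq0$ and an involution $\dagger$. These are the limits of $I,W,\Delta^*,B$, of $\hat\Gamma$ and of transposition, in the sense that inner products converge. For example, $\ip{\sW}{f(\Gamma)\sB}=\lim\ip{W}{f(\hat\Gamma)B}$ for continuous $f$. All such limits depend only on $\gamma$, $\delta_x$, $\delta_y$ and $(v_{ij})$. They can therefore be evaluated with Gaussian matrices and $m=1$, and they involve no optimization.

Let $\cL=\mathrm{span}(\sI,\sW,\sD)$. The unknowns are $\tau>0$, $\sigma>0$ and $M=c\sI+\alpha\sD+\beta\sW\in\cL$. If $\sW$ and $\sD$ are linearly dependent, redundant coefficients are set to zero. Let $\sG$ be a standard block independent of $(\sW,\sD)$, and put
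\begin{equation}\label{defR}
\sR=\alpha\sD+\beta\sW+\sigma\sG,\qquad\eta=\eta_{\tau\lambda},\qquad a=\ip{\eta(\sR)}{\sG}/\sigma .
\end{equation}
Write $\eta(\sR)=a\sR+\mathsf V+\sZ$, where $\mathsf V\in\mathrm{span}(\sW,\sD)$ and $\sZ$ is orthogonal to $\sW$ and $\sD$. Define
\[
K(z)=\frac1{1-a+a\tau z},\qquad T(z)=(1-\tau z)K(z),\qquad\omega=\int T^2d\mu,
\]
\[
V=(1-a)c\,\sI+\mathsf V,\qquad R_0=\tau K(\Gamma)\sB+T(\Gamma)V .
\]
The system consists of the five scalar equations
\begin{equation}\label{sys}
\int T\,d\mu=0,\qquad\Pi_\cL R_0=M,\qquad\sigma^2=|R_0-M|^2+\omega|\sZ|^2 .
\end{equation}

Since $\hat\Delta$ is not symmetric, rule (\ref{rule}) needs one more number. For $r\in[-1,1]$ let $\sG'=r\sG+\sqrt{1-r^2}\,\sG''$, where $\sG''$ is an independent standard block. Form $\sR'$ and $\sZ'$ from $(\sW,\sD,\sG')$ as above, and put $\zeta(r)=\ip{\sZ}{\sZ'}$. Let $\hat\Gamma'A=\hat\Sigma_yA\hat\Sigma_x$ and $\omega'=\lim d^{-2}\tr\big(T(\hat\Gamma)T(\hat\Gamma')\big)$. Then $r$ is defined by
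\begin{equation}\label{sysr}
\sigma^2r=\ip{R_0-M}{(R_0-M)^\dagger}+\omega'\zeta(r).
\end{equation}

\subsection{Calibration From the Data}\label{cal}
The following steps use only the samples and $\lambda$.
\begin{enumerate}
\item Put $\hat g_j=\ip{\hat\Sigma_j}{I}$, $\hat h_{xy}=\ip{\hat\Sigma_x}{\hat\Sigma_y}$ and $\hat h_{jj}=|\hat\Sigma_j|^2-\hat g_j^2d/n_j$. Set $\hat v_{ij}=1/(\hat g_i\hat g_j)-1/\hat h_{ij}$ and $\hat\gamma=1/\hat g_x+\hat v_{xx}\hat g_x$.
\item Summing over the nonzero groups $g$ of the blocks $\hat\Delta[kl]$, $k\ne l$, put
\[
\hat a(t)=d^{-2}\sum_g\Big(1+(m_0-1)\frac{\|g\|_F}{\|g\|_F+t\lambda}\Big).
\]
Let $\hat\tau$ be the value of $t$ for which $\tr\,T(\hat\Gamma)=0$, where $T$ is formed from $(a,\tau)=(\hat a(t),t)$. Put $\hat a=\hat a(\hat\tau)$, $\tilde R=\hat\Delta+\hat\tau(B-\hat\Gamma\hat\Delta)$ and $\hat Y=\hat\Delta-\hat a\tilde R$.
\item In the limit model with parameters $\hat\gamma$, $n_j/d$ and $\hat v_{ij}$, let $\hat V\in\cL$ satisfy $\ip{\hat V}{\sI}=\ip{\hat Y}{I}$ and $\ip{\hat V}{\sW_j}=\ip{\hat Y}{\hat g_jI-\hat\Sigma_j}/\hat g_j^2$. Compute $\Pi_\cL R_0$ from $(\hat a,\hat\tau,\hat V)$, and call its coefficients of $\sD$ and $\sW$ respectively $\hat\alpha$ and $\hat\beta$.
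\item Let $\hat C$ be $\frac12(\tilde R+\tilde R^\top)+(\hat\beta/\hat g_x^2)\hat\Sigma_x$ with its diagonal blocks set to zero. Put $\hat\varsigma^2=|\hat C|^2-\hat\alpha^2(\hat v_{xx}-2\hat v_{xy}+\hat v_{yy})$. The $p$-value $P_{kl}$ is the upper tail probability of the $\chi^2_{m^2}$ law at $m\|\hat C[kl]\|_F^2/\hat\varsigma^2$.
\end{enumerate}

\section{Theoretical Analysis}\label{TA}
Assume (A1)--(A3), and let $\rho$ be either penalty.

{\bf Theorem 1}. There is a finite $\lambda_c\ge0$, with $\lambda_c=0$ if $\delta>1$, such that the following hold for every $\lambda>\lambda_c$.
\begin{itemize}
\item[(i)] System (\ref{sys}) has exactly one solution. Equation (\ref{sysr}) then has exactly one solution in $[-1,1]$, and $r>-1$.
\item[(ii)] Let $\hat R=\hat\Delta+\tau(B-\hat\Gamma\hat\Delta)$. Then $|\hat\Delta-\eta(\hat R)|\to0$. For every continuous $\phi$ of at most quadratic growth,
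\[
\frac1{p^2}\sum_{k\ne l}\phi\big(W[kl],\Delta^*[kl],\hat R[kl],\hat R^\top[kl]\big)\to\E\,\phi(\sW,\sD,\sR,\sR').
\]
Also $|\hat\Delta-\Delta^*|^2\to c^2+|\eta(\sR)-\sD|^2$.
\item[(iii)] Let $\mathcal S$ be a Borel set with $P((\sW,\sD)\in\mathcal S)>0$. Among the pairs $k<l$ with $(W[kl],\Delta^*[kl])\in\mathcal S$, the fraction selected by (\ref{rule}) tends to
\begin{equation}\label{roc}
P\big(\max\{\rho^*(\sR),\rho^*(\sR')\}>\tau\lambda\ \big|\ (\sW,\sD)\in\mathcal S\big).
\end{equation}
\end{itemize}
For $0<\lambda<\lambda_c$, system (\ref{sys}) has no solution and $d^{-1}\inf_\Delta L_\lambda(\Delta)\to-\infty$. $\quad\bullet$

The proof is in Appendix \ref{appB}. Conditioning on $\sD\ne0$ and on $\sD=0$ in (\ref{roc}) gives the limiting true and false positive rates, $\mathrm{TPR}(\lambda)$ and $\mathrm{FPR}(\lambda)$. The coefficient $\beta$ measures the leakage of the shared graph.

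{\bf Theorem 2}.
\begin{itemize}
\item[(i)] Let $\delta>1$, and let $\sW$ be independent of $\sD$ with $|\sW|>0$. Suppose that $\delta_x\ne\delta_y$ or $|\sD|>0$. Then $\beta\ne0$ for all $\lambda$ outside a discrete subset of $(0,\infty)$.
\item[(ii)] Whenever $\beta\ne0$, the limiting false positive rate on shared edges is strictly larger than on pairs with $\sW=\sD=0$, provided that both types have positive probability.
\item[(iii)] Let $0<\pi_0<1$. There is a constant $C_0>0$, the same for both penalties, such that as $\lambda\to\infty$, $\mathrm{FPR}\to0$ and
\[
\ln\frac{\mathrm{TPR}}{\mathrm{FPR}}=(C_0+o(1))\;\mathrm{ess\,sup}\,\rho^*(\sD)\;\sqrt{\ln(1/\mathrm{FPR})}\,.\quad\bullet
\]
\end{itemize}

{\bf Theorem 3}. Let $\lambda>\lambda_c$ and $0<\pi_0<1$, and let $\sW,\sD$ be linearly independent. The procedure of Sec.~\ref{cal} is well defined w.h.p., and $(\hat\tau,\hat\alpha,\hat\beta,\hat\varsigma)\to(\tau,\alpha,\beta,\varsigma)$ for some $\varsigma>0$. Moreover:
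\begin{itemize}
\item[(i)] The empirical law of $(W[kl],\Delta^*[kl],\hat C[kl])$, $k\ne l$, tends to the law of $(\sW,\sD,\alpha\sD+\varsigma\sG)$. In particular, the empirical law of the $p$-values of unchanged pairs tends to the uniform law, on shared edges and on the other pairs alike.
\item[(ii)] Suppose $\alpha\ne0$, which holds for all large $\lambda$. The Benjamini--Hochberg procedure \cite{BHo} at level $q\in(0,1)$, applied to $(P_{kl})_{k<l}$, has false discovery proportion tending to $\pi_0q$. Its true positive rate has a positive limit. $\quad\bullet$
\end{itemize}
Theorems 2 and 3 are proved in Appendix \ref{appC}.

{\bf Remark 1}: {\it Group lasso versus lasso}. If all entries of a changed block have the same magnitude, as in \cite{T23}, then $\|\sD\|_F=m\|\sD\|_\infty$. By Theorem 2(iii), at equal small false positive rates, $\ln(\mathrm{TPR}/\mathrm{FPR})$ is asymptotically $m$ times as large for group lasso as for lasso. $\;\Box$

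{\bf Remark 2}: {\it Tuning}. The power in Theorem 3 increases with $|\alpha|/\varsigma$. Maximizing $|\hat\alpha|/\hat\varsigma$ over a finite grid in $(\lambda_c,\infty)$ therefore attains the best limiting power on that grid. $\;\Box$

{\bf Remark 3}: {\it Scope}. For $\delta\le1$ the results concern the iterates (E2). We do not prove that an exact minimizer of (\ref{loss}) has the same limit in that case. Some lower limit on $\lambda$ is to be expected there, since a penalized quadratic loss with a singular Hessian can be unbounded below \cite{YDS}. $\;\Box$

\section{Examples}\label{ex}
\subsection{Erd\H{o}s--R\'enyi Graphs}
Take the Erd\H{o}s--R\'enyi design of \cite[Sec.~V-A]{T23} and divide both precision matrices by $\sqrt p$, which only rescales $\hat\Delta$ and $\lambda$. Then $m=3$. The block $\sW$ vanishes with probability $0.5$, and otherwise has i.i.d.\ entries uniform on $\pm[0.1,0.4]$. The block $\sD$ vanishes with probability $0.95$, and otherwise has i.i.d.\ entries $\pm0.9$. The fixed diagonal blocks go into $\Xi$. Thus (A2) holds, and (A3) holds when the diagonal loading leaves a margin proportional to $\sqrt p$. The sample sizes $100$ to $1600$ correspond to $1/3\le\delta\le16/3$.

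\subsection{Two Identical White Models}
Let $\sW=\sD=0$, $\gamma=1$ and $\delta_x=\delta_y$. Let $z,z'$ be independent Marchenko--Pastur variables with mean $1$ and variance $1/\delta$. Then $M=0$ by symmetry, and (\ref{sys}) becomes
\[
\E\,T(zz')=0,\qquad\sigma^2=\tau^2\,\E\big[(z-z')^2K(zz')^2\big]+\big(|\eta(\sigma\sG)|^2-a^2\sigma^2\big)\,\E\,T(zz')^2 .
\]

\section{Conclusions}
On dense random graphs with proportional sample sizes, the penalized D-trace estimator reduces to thresholding a single Gaussian block. The mean of that block contains the shared graph as well as the change, and the shared part can be estimated and removed. The exact minimizer for $\delta\le1$, anisotropic attributes and growing $m$ remain open.

\appendices
\section{Technical Lemmas: The Limit Space}\label{appA}
Write $\hat\Sigma_j=\Sigma_j^{1/2}S_j\Sigma_j^{1/2}$, where $S_x,S_y$ are independent white Wishart matrices. We use the following standard facts \cite{BS}. The spectrum of $S_j$ tends to the Marchenko--Pastur law with mean $1$ and variance $1/\delta_j$. Its largest eigenvalue, and for $\delta_j>1$ its smallest, tend to $(1\pm\delta_j^{-1/2})^2$. The spectrum of a GOE matrix with off-diagonal variance $1/d$ tends to the semicircle law on $[-2,2]$. The norms of this matrix, of $W$ and of $\Delta^*$ are bounded w.h.p.

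Wishart and GOE matrices both have Haar eigenvectors independent of their eigenvalues. We may therefore take independent GOE matrices $H_x,H_y$, independent of the graphs, such that $H_j$ and $S_j$ have the same eigenvectors with eigenvalues in the same order. For $k\neq l$ put
\[
\xi_{kl}=(W[kl],\Delta^*[kl],H_x[kl],H_y[kl]).
\]
These are i.i.d.\ for $k<l$, and $\xi_{lk}=\xi_{kl}^\top$ has the same law as $\xi_{kl}$.

\subsection{Diagrams}
A \emph{label} is a real polynomial $h$ with $\E h(\xi_{12})=0$. A \emph{diagram} $\fa$ is a finite simple graph with two terminals $u\ne v$ and $N$ inner vertices, each edge $e$ being oriented and carrying a label $h_e$. An edge may be reversed if $h_e(\xi)$ is replaced by $h_e(\xi^\top)$. For $k\ne l$ put
\[
F_\fa(k,l)=p^{-N/2}\sum_\varphi\prod_{e=(i,i')}h_e(\xi_{\varphi(i)\varphi(i')}),
\]
where $\varphi$ runs over the injective maps of the vertices into $\{1,\dots,p\}$ with $\varphi(u)=k$ and $\varphi(v)=l$. If no inner vertex is isolated, then
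\begin{equation}\label{mom}
\E F_\fa(k,l)^{2q}=O(1)\quad\text{for every integer }q\ge1 .
\end{equation}
Indeed, a term of the expansion has mean zero unless every value taken by an inner vertex occurs in at least two of the $2q$ factors. This leaves $O(p^{qN})$ terms.

A diagram is \emph{proper} if every vertex lies on a simple path from $u$ to $v$. A \emph{branch} is a proper diagram without the edge $uv$ whose inner vertices induce a connected graph. Every proper diagram consists of branches joined in parallel at the terminals, and possibly the edge $uv$. For proper $\fa,\fa'$, only maps with the same edge image contribute to $\E F_\fa F_{\fa'}$. Hence
\begin{equation}\label{iso}
\lim\E F_\fa(1,2)F_{\fa'}(1,2)=\sum_\iota\prod_e\E\big[h_e(\xi_{12})h'_{\iota(e)}(\xi_{12})\big],
\end{equation}
where $\iota$ runs over the isomorphisms that fix both terminals, with orientations matched.

Take a probability space generated by a copy $\xi$ of $\xi_{12}$ and an independent centered Gaussian family $(f_\fb)$, indexed by the branches, with covariance (\ref{iso}). Suppose a proper diagram $\fa$ has branches $\fb_1,\dots,\fb_n$ and label $h$ on $uv$, with $h=1$ if that edge is absent. Let $f_\fa$ be $h(\xi)$ times the Wick product of $f_{\fb_1},\dots,f_{\fb_n}$. The $f_\fa$ span the centered polynomials in $\xi$ and $(f_\fb)$. These are dense among the centered square-integrable variables.

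{\bf Lemma 1}. (a) Substituting $\xi_{kl}$ and $F_{\fb_i}(k,l)$ into the polynomial $f_\fa$ gives $F_\fa(k,l)$, up to $O(p^{-1/2})$ in every $L^q$. (b) For continuous $\phi$ of polynomial growth,
\[
p^{-2}\sum_{k\ne l}\phi\big(\xi_{kl},F_{\fb_1}(k,l),\dots,F_{\fb_n}(k,l)\big)\to\E\,\phi(\xi,f_{\fb_1},\dots,f_{\fb_n}).
\]
(c) $\E f_\fa f_{\fa'}$ equals (\ref{iso}). $\quad\bullet$

{\it Proof}. The label on $uv$ factors out, so let $\fa=\fb_1\|\cdots\|\fb_n$, where $\|$ denotes parallel joining. Let $\fb$ be a branch. Split $F_\fb F_\fa$ according to which inner vertices receive the same value. On each doubled edge, write the product of the two labels as its mean plus a label, and expand. Consider a term with $t$ merged pairs of vertices, of which $t_0$ have become isolated. By (\ref{mom}) it is $O(p^{(t_0-t)/2})$ in every $L^q$. If $t_0=t>0$, every edge at a merged vertex was doubled and replaced by its mean. By connectedness, $\fb$ is then matched isomorphically with one $\fb_i$. Therefore
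\[
F_\fb F_\fa=F_{\fb\|\fa}+\sum_i\E[f_\fb f_{\fb_i}]\,F_{\fa\setminus\fb_i}+O(p^{-1/2}).
\]
This is the recursion that defines Wick products, and (a) follows by induction.

For proper $\fa$ we have $\E F_\fa=0$. Also $\E F_\fa(1,2)F_\fa(3,4)=O(p^{-2})$, because the two maps must have the same image. So the average of $F_\fa(k,l)$ over $k\ne l$ tends to zero. With (a), this proves (b) for polynomial $\phi$, both in probability and in expectation, and (c) follows. The limit law is determined by its moments, which gives (b) in general. $\quad\Box$

\subsection{Limits of Matrices}
Let $\cH$ be the Hilbert space of pairs $\psi=(\psi^\bullet,\psi^\circ)$, where $\psi^\bullet\in\R^{m\times m}$ and $\psi^\circ$ is a centered square-integrable random $m\times m$ matrix on the above space. The norm is $|\psi|^2=m^{-1}\|\psi^\bullet\|_F^2+|\psi^\circ|^2$. Put $\sI=(I_m,0)$. We identify $\psi^\circ$ with $(0,\psi^\circ)$, and $\sW,\sD$ with the first two components of $\xi$.

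If the entries of $\psi^\circ$ are polynomials, let $A_p(\psi)$ be the $d\times d$ matrix with diagonal blocks $\psi^\bullet$ whose rescaled off-diagonal blocks are obtained by the substitution of Lemma 1. Then $|A_p(\psi)|\to|\psi|$. For general $\psi$, write $A\lto\psi$ if for each $\varepsilon>0$ there is a polynomial $\psi'$ with $|\psi-\psi'|<\varepsilon$ and $|A-A_p(\psi')|<\varepsilon$ w.h.p. Every $\psi$ is such a limit, by a diagonal argument.

The relation $\lto$ is linear and preserves inner products. The norm $|\cdot|$ controls the quadratic Wasserstein distance between empirical laws of blocks. So by Lemma 1(b), for finitely many sequences $A\lto\psi$, the joint empirical law of the $A[kl]$ tends to the joint law of the $\psi^\circ$ in that distance.

Exchanging the terminals of all diagrams and transposing defines an isometry $\dagger$ of $\cH$. If $A\lto\psi$, then $A^\top\lto\psi^\dagger$.

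Let $H_1,H_2$ be linear combinations of $W$ and $\Delta^*$ whose limits form an orthonormal basis of $\mathrm{span}(\sW,\sD)$, using fewer matrices if this span is smaller. For a \emph{letter} $i\in\{1,2,x,y\}$, write $H_i[kl]=w^i(\xi_{kl})$. By (A2), the entries $w^i_{st}$ are mutually uncorrelated, with variance $1/m$.

For a proper $\fa$, let $h\cdot\fa$ be obtained by adding a new first terminal, joined to the old one by an edge with label $h$. This is a branch. Treat the scalar entries of $\psi^\bullet$ as multiples of a unit vector $\mathbf 1$ orthogonal to all $f_\fa$, and put $\ell(h)\mathbf 1=h(\xi)$ and $\ell(h)f_\fa=f_{h\cdot\fa}$. By (\ref{iso}), $\ell(h)^*\ell(h')=\E[hh']$. Also $\ell(h)^*f_\fa=0$ unless $u$ has degree one in $\fa$. Define operators on $\cH$ by
\[
(\ell_i\psi)_{st}=\sum_o\ell(w^i_{so})\psi_{ot},\qquad\tilde\ell_i\psi=(\ell_i\psi^\dagger)^\dagger .
\]
Thus $\ell_i$ attaches an edge at $u$ and $\tilde\ell_i$ attaches one at $v$. Checking on diagrams gives
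\begin{equation}\label{rel}
\ell_i^*\ell_j=1_{\{i=j\}},\qquad\ell_i\tilde\ell_j=\tilde\ell_j\ell_i,\qquad\ell_i\sI=\tilde\ell_i\sI,\qquad\ell_i^*\sI=0,\qquad\ell_i^*\tilde\ell_j\psi=\tilde\ell_j\ell_i^*\psi\ \text{ if }\psi^\bullet=0 .
\end{equation}
Let $Q_j$ be the nondecreasing map that carries the semicircle law to the limiting spectrum of $S_j$. It is bounded and has at most one jump.

{\bf Lemma 2}. Let $A\lto\psi$. Then (a) $H_iA\lto(\ell_i+\ell_i^*)\psi$; (b) $S_jA\lto Q_j(\ell_j+\ell_j^*)\psi$ for $j\in\{x,y\}$; (c) if $\eta_\theta(\psi^\circ)$ is centered, then $\eta_\theta A\lto\eta_\theta\psi:=(\psi^\bullet,\eta_\theta(\psi^\circ))$. $\quad\bullet$

{\it Proof}. All three maps are Lipschitz w.h.p., so we may take $\psi$ polynomial.

(a) The diagonal blocks of $H_i$ have vanishing norm. The diagonal blocks of $A$ contribute $w^i\psi^\bullet$, as required. For $k\ne l$, the remaining terms have the form
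\[
p^{-1/2}\sum_{o\ne k,l}h(\xi_{ko})F_\fa(o,l).
\]
Maps that avoid the value $k$ give exactly $F_{h\cdot\fa}(k,l)$. Maps that send an inner vertex $u'$ to $k$ have one free vertex fewer. By (\ref{mom}) they contribute $O(p^{-1/2})$, unless $u$ becomes isolated when the doubled edge $uu'$ is replaced by its mean. That happens exactly when $\fa=h'\cdot\fa'$ and $u'$ is the first terminal of $\fa'$. The contribution is then $\E[h(\xi^\top)h'(\xi)]F_{\fa'}(k,l)+o(1)$.

On the diagonal, the same count shows that $p^{-1}\sum_oh(\xi_{ko})F_\fa(o,k)=O(p^{-1/2})$, unless $\fa$ is a single edge with label $h'$. In that case the limit is $\E[h(\xi^\top)h'(\xi)]$. Since $w^i_{st}(\xi^\top)=w^i_{ts}(\xi)$, these terms add up to $(\ell_i+\ell_i^*)\psi$.

(b) By (a), the spectral measure at $A$ of left multiplication by $H_j$ tends to that of $\ell_j+\ell_j^*$ at $\psi$. The isometry $\ell_j$ satisfies $(\ell_j^*)^n\to0$ strongly, so it is a direct sum of unilateral shifts. Hence $\ell_j+\ell_j^*$ has no eigenvalues, and the limit measure has no atoms. Discard the eigenvalues $\theta$ of $H_j$ that lie outside $[-2,2]$, or within $\varepsilon$ of $\pm2$ or of the jump. Their limiting spectral mass vanishes with $\varepsilon$. On the others, the matching eigenvalue of $S_j$ is $Q_j(\theta)+o(1)$ uniformly, since both empirical spectra converge. Approximate $Q_j$ there by uniformly bounded polynomials, and let $\varepsilon\to0$.

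(c) Thresholding changes each diagonal block $A^{(kk)}$ by $O(p^{-1/2})$. Off the diagonal, approximate $\eta_\theta(\psi^\circ)$ in $L^2$ by a centered polynomial, and apply Lemma 1(b) to the squared error. $\quad\Box$

By Lemma 2, transposition and polynomial approximation, multiplication on either side by $\Omega_j^{\pm1/2}$ or $\hat\Sigma_j$ has a limit operator. We write these limits as $\Omega_j\psi$, $\psi\Sigma_j$, $\sS_j\psi$ and so on, where $\sS_j$ stands for $\hat\Sigma_j$. We omit $\psi$ when it equals $\sI$. Matrix identities and inequalities pass to the limit. In particular, (A3) gives $\gamma>2\sqrt{v_{jj}}$. Put
\[
\Gamma\psi=\sS_x\psi\sS_y,\qquad\sB=\sS_x-\sS_y .
\]
The law $\mu$ has moments $\ip{\sS_x^n}{\sI}\ip{\sS_y^n}{\sI}$. By Lemma 2(b), $\Gamma$ is injective if $\delta\ge1$, and has a bounded inverse if $\delta>1$.

Call a matrix function $A$ of $(\xi_{kl})$ \emph{equivariant} if conjugating $W,\Delta^*,H_x,H_y$ by a block-diagonal signed permutation matrix conjugates $A$ in the same way. Let $\cH_0$ be the closure of the set of limits of equivariant sequences. By (A2), each $\psi\in\cH_0$ has scalar $\psi^\bullet$, and joint laws of the $\psi^\circ$ are invariant under $\psi^\circ\mapsto O\psi^\circ O'$. Therefore
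\begin{equation}\label{isot}
\E\,\psi^\circ_{st}\,\chi^\circ_{s't'}=m^{-1}\ip{\psi^\circ}{\chi^\circ}\,1_{\{s=s',\,t=t'\}},\qquad\psi,\chi\in\cH_0 .
\end{equation}
The closed subspace $\cH_0$ contains $\cL$ and $\sB$. It is stable under $\Gamma$, $\dagger$ and the odd maps $\eta_\theta$.

\subsection{Gaussian and Nonlinear Parts}
Let $\cG$ consist of the $\psi$ with $\psi^\bullet=0$ whose entries lie in the closed span of the $f_\fb$ and the coordinates of $\xi$. It contains the ranges of $\ell_i$ and $\tilde\ell_i$. Let $\cN$ consist of the $\psi\perp\cG$ with $\psi^\bullet=0$. Both spaces are stable under $\dagger$.

For a word $\mathbf i=i_1\cdots i_n$, possibly empty, put $\ell_{\mathbf i}=\ell_{i_1}\cdots\ell_{i_n}$. Let $\cA$ be the closed span of the orthonormal vectors $\ell_{\mathbf i}\sI$. Then $\cL\subset\cA\subset\cN^\perp$ and $\sB\in\cA$. By (\ref{rel}), $\dagger$ reverses words, so $\cA$ and $\cA^\perp$ are stable under $\dagger$ and $\Gamma$. Their action on words depends only on $\gamma$, $\delta_x$, $\delta_y$ and $(v_{ij})$, as claimed in Sec.~\ref{system}.

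{\bf Lemma 3}. For $Z,Y\in\cN$ and continuous $f$,
\[
f(\Gamma)Z-\Big(\int f\,d\mu\Big)Z\in\cG\cap\cA^\perp,\qquad\ip{f(\Gamma)Z}{f(\Gamma)Y}=\ip{Z}{Y}\int f^2d\mu,
\]
\[
\ip{f(\Gamma)Z}{(f(\Gamma)Z)^\dagger}=\ip{Z}{Z^\dagger}\lim d^{-2}\tr\big(f(\hat\Gamma)f(\hat\Gamma')\big).\quad\bullet
\]

{\it Proof}. Since $Z\perp\cG$, it is annihilated by every $\ell_i^*$ and $\tilde\ell_i^*$. By (\ref{rel}), every $\tilde\ell_{\mathbf j}Z$ is annihilated by every $\ell_i^*$. Hence the spaces $\ell_{\mathbf i}\tilde\ell_{\mathbf j}\cN$ are mutually orthogonal.

Let $P$ and $P'$ be polynomials in the $H_i$, with $P\sI=\sum c_{\mathbf i}\ell_{\mathbf i}\sI$ and $\sI P'=\sum c'_{\mathbf j}\tilde\ell_{\mathbf j}\sI$. The reductions that produce these expansions apply equally to $Z$, so
\[
PZP'=\sum_{\mathbf i,\mathbf j}c_{\mathbf i}c'_{\mathbf j}\,\ell_{\mathbf i}\tilde\ell_{\mathbf j}Z .
\]
The term with two empty words is $\ip{P}{\sI}\ip{P'}{\sI}Z$, and all other terms lie in $\cG$. By strong limits the same holds when $P,P'$ are polynomials in $\sS_x,\sS_y$. The factor $\ip{P}{\sI}\ip{P'}{\sI}$ is the limiting normalized trace of the map $A\mapsto PAP'$ on $\R^{d\times d}$. Also $Z\in\cA^\perp$, which is stable under $\Gamma$. This proves the claims for polynomial $f$, and uniform approximation completes the proof. $\quad\Box$

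Write $\sS_j=\Sigma_j+E_j$, where $E_j$ is the limit of $\Sigma_j^{1/2}(S_j-I)\Sigma_j^{1/2}$. We sort the vectors $\ell_{\mathbf i}\sI$ and $\ell_{\mathbf i}\tilde\ell_{\mathbf j}Z$, $Z\in\cN$, according to whether their words contain the letters $x$ and $y$. If $U$ is free of $x$, then $\ell_x^*U=0$. Expanding $Q_x$ in Chebyshev polynomials then gives
\begin{equation}\label{cheb}
\big(Q_x(\ell_x+\ell_x^*)-1\big)U=\sum_{n\ge1}q_n\ell_x^nU,\qquad\sum_{n\ge1}q_n^2=1/\delta_x .
\end{equation}
The invertible operator $\Sigma_x^{1/2}$ only adds or removes the letters $1,2$. Consequently:
\begin{itemize}
\item[($*$)] $E_x$ maps vectors free of $x$ injectively to vectors all of whose words contain $x$. It neither adds nor removes the letter $y$. The same holds on the right, and with $x$ and $y$ exchanged.
\end{itemize}

{\bf Lemma 4}. Let $g_j$ be the smallest positive root of $v_{jj}g^2-\gamma g+1=0$, and put $h_{ij}=g_ig_j/(1-v_{ij}g_ig_j)>0$.
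\begin{itemize}
\item[(a)] $\Pi_\cL\sS_j=\Pi_\cL\Sigma_j=g_j\sI-g_j^2\sW_j$, $\ \ip{\sS_x}{\sS_y}=\ip{\Gamma\sI}{\sI}=h_{xy}$, and $|\sS_j|^2=h_{jj}+g_j^2/\delta_j$.
\item[(b)] $\sB-\Gamma U\notin\cL$ for every $U\in\cL$. If $\delta<1$, this holds for every $U\in\cH$.
\item[(c)] If $0\ne Z\in\cN$, $0<a<1$ and $\tau>0$, then $T(\Gamma)Z+(T(\Gamma)Z)^\dagger\ne0$. $\quad\bullet$
\end{itemize}

{\it Proof}. (a) Let $\ell$ be the combination of $\ell_1,\ell_2$ with $\ell\sI=\sW_j$. Applying $\gamma+\ell+\ell^*$ verifies that $\Sigma_j=g_j\sum_{n\ge0}(-g_j\ell)^n\sI$. The series converges because $g_j^2v_{jj}<1$. This gives $\Pi_\cL\Sigma_j$ and $\ip{\Sigma_i}{\Sigma_j}=h_{ij}$. By ($*$), $E_x$ and $E_y$ are orthogonal to each other, to $\cL$ and to both $\Sigma_i$. By (\ref{cheb}), $|E_j|^2=g_j^2/\delta_j$.

(b) Let $U\in\cL$. The part of $\Gamma U-\sB$ that contains both $x$ and $y$ is $E_xUE_y$, which is nonzero unless $U=0$. Also $\sB\notin\cL$, since $E_x\ne0$.

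Now let $\delta_x<1$, say, and let $P$ project onto the kernel of $\psi\mapsto\sS_x\psi$. Then $|P\sI|^2\ge1-\delta_x$, because $\hat\Sigma_x$ has rank at most $n_x$. If $\sB-\Gamma U=U'\in\cL$, then $P(\sS_y+U')=0$. But the part of this vector that contains $y$ is $(P\sI)E_y\ne0$.

(c) In $T(\Gamma)Z$, the letter $x$ occurs only in left words and $y$ only in right words. In its image under $\dagger$ the opposite holds. If the sum vanishes, $T(\Gamma)Z$ is therefore free of both letters. We have
\begin{equation}\label{KT}
1+aT(z)=K(z),\qquad1-(1-a)T(z)=\tau zK(z).
\end{equation}
So $U=K(\Gamma)Z\ne0$ and $\Gamma U$ are also free of both letters. This contradicts $E_xUE_y\ne0$. $\quad\Box$

\section{Technical Lemmas and Proof of Theorem 1}\label{appB}
If $A\lto\psi$, then $d^{-1}L_\lambda(A)$ tends to
\[
J_\lambda(\psi)=\tfrac12\ip{\psi}{\Gamma\psi}-\ip{\sB}{\psi}+\frac\lambda m\E\rho(\psi^\circ).
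\]
We minimize $J_\lambda$ over $\cH_0$. Put $u=\sB-\Gamma\psi$. Then $\psi$ is a minimizer iff $\psi=\eta_{\tau\lambda}(\psi+\tau u)$ for one, and then every, $\tau>0$. Equivalently, $u^\bullet=0$ and $u^\circ\in\lambda\,\partial\rho(\psi^\circ)$.

{\bf Lemma 5}. There is a constant $C$ such that $|e|\le C(|\Gamma e|+\E\|e^\circ\|_F)$ for all $e\in\cH_0$. $\quad\bullet$

{\it Proof}. Write $e=c\sI+X+Y$ with $X\in\cG$ and $Y\in\cN$. Each entry of $X$ is a Gaussian variable plus an independent element of a fixed finite-dimensional space of bounded variables. Hence $\|X\|_{L^4}\le C|X|$. By H\"older's inequality,
\[
|X|^2=\ip{X}{e}\le C|X|\,\|e^\circ\|_{L^{4/3}}\le C|X|\,\big(|e|\,\E\|e^\circ\|_F\big)^{1/2}.
\]
Lemmas 3 and 4(a) give $\ip{\Gamma e}{\sI}=ch_{xy}+\ip{X}{\Gamma\sI}$ and $\ip{\Gamma e}{Y}=g_xg_y|Y|^2+\ip{\Gamma X}{Y}$. So $|c|+|Y|\le C(|\Gamma e|+|X|)$. Combining the two bounds proves the claim. $\quad\Box$

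By Lemma 5, $J_\lambda$ is bounded below for large $\lambda$. Let $\lambda_c$ be the infimum of the $\lambda$ for which it is bounded below. If $\delta>1$, then $\lambda_c=0$. For $\lambda>\lambda'>\lambda_c$,
\begin{equation}\label{coer}
J_\lambda(\psi)=2J_{\lambda'}(\psi/2)+\tfrac14\ip{\psi}{\Gamma\psi}+\frac{\lambda-\lambda'}m\E\rho(\psi^\circ).
\end{equation}
So for $\lambda>\lambda_c$, Lemma 5 shows that $J_\lambda$ has bounded sublevel sets, and hence a minimizer.

Let $R\in\cH_0\cap\cN^\perp$. By (\ref{isot}), $R=M+\sigma\sG$, where $M\in\cL$, $\sigma\ge0$, and $\sG$ is a standard block independent of $(\sW,\sD)$. If $\sigma>0$, then in the notation of Sec.~\ref{system},
\begin{equation}\label{dec}
\eta(R)=aR+V+\sZ,\qquad\sZ\in\cN\cap\cH_0 .
\end{equation}
To see that $\sZ\in\cN$, note that $\sZ$ is a function of $(\sW,\sD,\sG)$ and is orthogonal to these three matrices. By (\ref{isot}) it is orthogonal to them entrywise. Any entry of an element of $\cG$ is a linear combination of their entries plus an independent centered variable. If $\sigma=0$, the same argument gives $\eta(R)\in\cL+\cN$.

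Let $\sigma>0$. Gaussian integration by parts and (\ref{isot}) give $\E\nabla\eta(\sR)=a\,\mathrm{Id}$. The Jacobian satisfies $0\preceq\nabla\eta\preceq\mathrm{Id}$, and it vanishes on one open set but not on another. Thus $0<a<1$ and $\sZ\neq0$. The Hermite expansion in $\sG$ gives $\zeta(r)=\sum_nc_nr^n$ with $c_n\ge0$, and
\begin{equation}\label{lip}
\sup_{|r|\le1}|\zeta'(r)|\le\sum_nnc_n=\frac{\sigma^2}{m^2}\E\|\nabla\eta(\sR)-a\,\mathrm{Id}\|_F^2\le\sigma^2a(1-a).
\end{equation}
If $\int T\,d\mu=0$, then integrating the product of the two identities in (\ref{KT}) gives
\begin{equation}\label{contr}
a(1-a)\,\omega=1-\int\tau zK(z)^2d\mu(z)<1 .
\end{equation}

Call $(\tau,R)$ a \emph{Gaussian fixed point} if $\tau>0$, $R\in\cH_0\cap\cN^\perp$ and
\begin{equation}\label{gfp}
R=\psi+\tau(\sB-\Gamma\psi),\qquad\psi=\eta_{\tau\lambda}(R).
\end{equation}
In that case $\psi$ minimizes $J_\lambda$.

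{\bf Lemma 6}. The parameters $(\tau,\sigma,M)$ of a Gaussian fixed point solve (\ref{sys}), and $R=R_0+T(\Gamma)\sZ$. Conversely, every solution of (\ref{sys}) arises in this way. $\quad\bullet$

{\it Proof}. If $\sigma=0$, then $R$ and $\Pi_\cA\psi$ lie in $\cL$, and the projection of (\ref{gfp}) onto $\cA$ contradicts Lemma 4(b). So $\sigma>0$. Inserting (\ref{dec}) in (\ref{gfp}) gives $R=R_0+T(\Gamma)\sZ$, where $R_0\in\cA$. Now take the projection onto $\cN$, the projection onto $\cL$, and the norm of $R-M$. By Lemma 3 these give the three parts of (\ref{sys}).

Conversely, take a solution, and consider the sphere of radius $|\sZ|$ in $\cN\cap\cH_0$. It is complete, and it is nonempty by (\ref{dec}) with $\sG=w^x$. For $Y$ on this sphere put $R_Y=R_0+T(\Gamma)Y$. By (\ref{sys}) and Lemma 3, $R_Y$ lies in $\cH_0\cap\cN^\perp$ and has parameters $M$ and $\sigma$. So $\Phi(Y)=\eta(R_Y)-aR_Y-V$ lies on the same sphere.

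For two points $Y,Y'$, the Gaussian parts of $R_Y$ and $R_{Y'}$ have entrywise correlation $r$ by (\ref{isot}), where $2\sigma^2(1-r)=\omega|Y-Y'|^2$. By (\ref{lip}),
\[
|\Phi(Y)-\Phi(Y')|^2=2\big(\zeta(1)-\zeta(r)\big)\le a(1-a)\,\omega\,|Y-Y'|^2 .
\]
By (\ref{contr}), $\Phi$ has a fixed point $Y$. Then $R_Y$ satisfies (\ref{gfp}). $\quad\Box$

{\bf Lemma 7}. For $\lambda>\lambda_c$, a Gaussian fixed point exists. $\quad\bullet$

{\it Proof}. First replace $\Gamma$ by $\Gamma_\epsilon=\Gamma+\epsilon$, $\epsilon>0$. Let $\mathcal M$ be the smallest closed subspace that is stable under $\Gamma$ and contains $\cL$, $\sB$ and $\cN\cap\cH_0$. Then $\mathcal M\subset\cH_0$, and Lemma 3 gives $\Pi_\cN\mathcal M\subset\mathcal M$. By (\ref{dec}), for each $\tau>0$ the map
\[
R\mapsto\Pi_{\cN^\perp}(1+\tau\Gamma_\epsilon)^{-1}\big[(1-\tau\Gamma_\epsilon)(2\eta_{\tau\lambda}(R)-R)+2\tau\sB\big]
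\]
sends $\mathcal M\cap\cN^\perp$ into itself. It is a strict contraction, locally uniformly in $\tau$, because $2\eta-\mathrm{id}$ is $1$-Lipschitz and $\Gamma_\epsilon\succeq\epsilon$. Its fixed point $R$ is thus continuous in $\tau$. With $\psi=\eta(R)$, there is a $Y\in\cN$ such that
\[
R+(1+\tau\Gamma_\epsilon)Y=\psi+\tau(\sB-\Gamma_\epsilon\psi).
\]
Projecting onto $\cA$ removes $Y$ and shows, as in Lemma 6, that $\sigma>0$. Hence $a$ is continuous in $\tau$. Insert (\ref{dec}), solve for $R$, and project onto $\cN$. Lemma 3 gives
\[
\Big(\int(1+\tau(z+\epsilon))K(z+\epsilon)\,d\mu\Big)Y=\Big(\int T(z+\epsilon)\,d\mu\Big)\sZ .
\]
The left coefficient is positive. The right one is continuous in $\tau$, positive for $\tau<1/\|\Gamma_\epsilon\|$, and negative for $\tau>1/\epsilon$. At a zero $\tau_\epsilon$ we have $Y=0$. So the minimizer $\psi_\epsilon$ of $J_\lambda+\frac\epsilon2|\cdot|^2$ satisfies
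\[
\Pi_\cN\psi_\epsilon=-\tau_\epsilon\Pi_\cN(\sB-\Gamma_\epsilon\psi_\epsilon),\qquad\tau_\epsilon\ge1/\|\Gamma_\epsilon\| .
\]
As $\epsilon\to0$, $\psi_\epsilon$ converges in norm to the minimizer $\psi$ of $J_\lambda$ of least norm (Tikhonov regularization \cite{BC}). Put $u=\sB-\Gamma\psi$. If $\Pi_\cN u\ne0$, then $\tau_\epsilon$ tends to some $\tau\in(0,\infty)$, and $(\tau,\psi+\tau u)$ is a Gaussian fixed point.

Suppose that $\Pi_\cN u=0$. Since $u^\circ$ is bounded, it has no Gaussian part, so $u\in\cL$. Lemma 4(b) forces $\delta\ge1$. Then $\Gamma$ is injective, and $\Gamma\psi\in\cA$ gives $\psi\in\cA$. If $\psi$ had a Gaussian part, then $u^\circ\in\lambda\partial\rho(\psi^\circ)$ could not be a function of $(\sW,\sD)$. So $\psi\in\cL$, which contradicts Lemma 4(b). $\quad\Box$

The next lemma takes the place of strong convexity.

{\bf Lemma 8}. Let $\lambda>\lambda_c$, let $(\tau,R)$ be a Gaussian fixed point, and let $\psi=\eta(R)$. If $\psi_i\in\cH_0$ and $J_\lambda(\psi_i)\to J_\lambda(\psi)$, then $\psi_i\to\psi$. $\quad\bullet$

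{\it Proof}. The sequence $e=\psi_i-\psi$ is bounded, by (\ref{coer}) and Lemma 5. We have
\[
J_\lambda(\psi_i)-J_\lambda(\psi)=\tfrac12\ip{e}{\Gamma e}+m^{-1}\E\big[\lambda\rho(\psi_i^\circ)-\tr(u^{\circ\top}\psi_i^\circ)\big].
\]
Both terms are nonnegative, so both tend to zero. In particular $\Gamma e\to0$.

Let $\sP$ be the random orthogonal projection of $\R^{m\times m}$ onto the span of the nonzero groups of $\psi^\circ$. Consider a group $g$ of $\psi_i^\circ$ and the matching group $u_g$ of $u^\circ$. If $\psi^\circ$ vanishes on this group, then $\|u_g\|_F<\lambda$ almost surely, and the group contributes at least $(\lambda-\|u_g\|_F)\|g\|_F$ to the bracket. Otherwise it contributes at least $\lambda\|g-\sP g\|_F^2/(2\|g\|_F)$. Hence $(1-\sP)e^\circ\to0$ in probability. Being bounded in $L^2$, it tends to zero in $L^{4/3}$.

Write $e=F+X+Y$, where $F\in\mathcal F=\mathrm{span}(\sI,\sW,\sD,\sG,\sZ)$, and where $X\in\cG$ and $Y\in\cN$ are orthogonal to $\mathcal F$. We bound each of $X$ and $Y$ by the other.

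By (\ref{isot}) applied to $e-F$, the matrix $X$ is Gaussian and independent of $(\sW,\sD,\sG)$. So $\sP X\perp F$. Since $\sP\preceq\nabla\eta(\sR)$, we also have $|\sP X|^2\le a|X|^2$. Therefore
\[
|X|^2=\ip{X}{e}=\ip{\sP X}{X+Y}+o(1)\le\sqrt a\,|X|\,|X+Y|+o(1),
\]
which gives
\begin{equation}\label{XY}
(1-a)|X|^2\le a|Y|^2+o(1).
\end{equation}

Next, (\ref{KT}) and $\Gamma e\to0$ give $e=(1-a)T(\Gamma)e+o(1)$. By Lemma 3, $T(\Gamma)Y$ lies in $\cG\cap\cA^\perp$ and is orthogonal to $T(\Gamma)\sZ$. It is thus orthogonal to $\sigma\sG=R_0-M+T(\Gamma)\sZ$, and so to $F+Y$. Therefore
\[
|Y|^2=\ip{Y}{e}=(1-a)\ip{T(\Gamma)Y}{X}+o(1)\le(1-a)\sqrt\omega\,|Y|\,|X|+o(1).
\]
With (\ref{XY}), this gives $|Y|^2\le a(1-a)\omega|Y|^2+o(1)$. By (\ref{contr}), $Y\to0$, and then $X\to0$.

Let $F$ now be a limit point of $e$ in the finite-dimensional space $\mathcal F$. Then $\Gamma F=0$ and $F^\circ=\sP F^\circ$. By (\ref{dec}), $F=c_1\sI+c_2\psi+F'$ with $F'\in\mathrm{span}(\sW,\sD,\sG)$. The matrix $F'$ vanishes whenever $\psi^\circ=0$. For every value of $(\sW,\sD)$, this event contains an open set of values of $\sG$, so $F'=0$. By (\ref{gfp}), $0=\Pi_\cN\Gamma F=c_2\sZ/\tau$, so $c_2=0$. Finally $c_1h_{xy}=\ip{\Gamma F}{\sI}=0$. Hence $F=0$. $\quad\Box$

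{\it Proof of Theorem 1}. If $\lambda<\lambda_c$, then $J_\lambda$ is unbounded below. So $d^{-1}\inf L_\lambda\to-\infty$, and by Lemma 6 the system has no solution. Let $\lambda>\lambda_c$ from now on.

(i) Lemmas 6 and 7 give a solution. By Lemma 8 the minimizer $\psi$ is unique. It determines $\tau$ through $\Pi_\cN\psi=-\tau\Pi_\cN u\ne0$, and so it determines $R$. By the converse in Lemma 6, the solution is unique.

We have $R^\dagger=M+\sigma\sG'$, where $\sG$ and $\sG'$ have some entrywise correlation $r$ by (\ref{isot}). Since $\eta$ commutes with $\dagger$, we have $\sZ^\dagger=\sZ'$. Computing $\ip{R-M}{(R-M)^\dagger}$ by Lemma 3 gives (\ref{sysr}). Since $|\omega'|\le\omega$, (\ref{lip}) and (\ref{contr}) show that this equation has only one solution. The projection of $\sigma(\sG+\sG')$ onto $\cA^\perp$ is nonzero by Lemma 4(c), so $r>-1$.

(ii) By Lemma 2 and induction, $\Delta^{(i)}\lto\psi_i$ for each fixed $i$, where $\psi_i$ is the iterate of the same algorithm for $J_\lambda$ on $\cH_0$. For PGD with $\nu\|\Gamma\|\le1$, the objective values converge to the minimum \cite[Thm.~3.1]{BT}. For ADMM, given a saddle point, the iterates are bounded, the primal residual vanishes and the objective values converge \cite[Sec.~3.2, App.~A]{Boyd}. Both proofs use only the inner product, so they apply in $\cH_0$. Lemma 8 gives $\psi_i\to\psi$, and a diagonal argument gives $\hat\Delta\lto\psi$ in case (E2).

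In case (E1), $\hat\Gamma$ is w.h.p.\ bounded above and below by positive constants. So PGD converges to $\hat\Delta$ at a geometric rate independent of $p$, and again $\hat\Delta\lto\psi$. In both cases $\hat R\lto R$ and $\hat R^\top\lto R^\dagger$, which proves (ii).

(iii) In each case $\hat\Delta=\eta_{\nu\lambda}(A)$ with $A\lto\psi+\nu u$. For ADMM this holds because the first update shows that the limit of $U^{(i)}$ tends to $\nu u$. The pair $\{k,l\}$ is selected iff $\eta_{\nu\lambda}(A[kl])+\eta_{\nu\lambda}(A^\top[kl])\ne0$. We check that this indicator is almost surely continuous under the limit law.

If $\rho^*(\sR)$ and $\rho^*(\sR')$ are both below $\tau\lambda$, the two arguments are $\nu\sR/\tau$ and $\nu\sR'/\tau$, and the indicator vanishes in a neighborhood. If one of them exceeds $\tau\lambda$, the sum equals $\eta(\sR)+\eta(\sR')$, which is almost surely nonzero. Indeed, for $r=1$ its two terms are equal. For $|r|<1$ the pair $(\sR,\sR')$ has a density, and the preimage under $\eta$ of a nonzero matrix is a null set. Equality with $\tau\lambda$ has probability zero.

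Finally, approximate $1_{\mathcal S}$ in $L^1$ by bounded continuous functions, using the law of large numbers for $(W[kl],\Delta^*[kl])$. Averages over $k<l$ have the same limits as averages over $k\ne l$, because the proof of Lemma 1(b) applies to both. This gives (\ref{roc}). $\quad\Box$

\section{Proofs of Theorems 2 and 3}\label{appC}
{\it Proof of Theorem 2(i)}. We first let $\lambda\to0$. Here $|u|=O(\lambda)$, and the first equation in (\ref{sys}) gives $\tau\le\|\Gamma^{-1}\|$. We have
\[
R=\psi_0-\Gamma^{-1}u+\tau u,\qquad\psi_0=\Gamma^{-1}\sB=\sS_y^{-1}-\sS_x^{-1}.
\]
Write $\sS_j^{-1}=\kappa_j\Omega_j+\tilde E_j$, where $\kappa_j=\delta_j/(\delta_j-1)$ is the mean of $1/Q_j$. Property ($*$) holds for $\tilde E_j$, by expanding $1/Q_j$ as in (\ref{cheb}). So $\Pi_\cL\psi_0=\kappa_y\Omega_y-\kappa_x\Omega_x$, and $\beta\to\kappa_y-\kappa_x$. This limit is nonzero if $\delta_x\ne\delta_y$.

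Now let $\delta_x=\delta_y$ and $|\sD|>0$. Then $\psi_0=\kappa\sD+\sG_0$, where $\sG_0=\tilde E_y-\tilde E_x$ is a nonzero multiple of a standard block independent of $(\sW,\sD)$. By bounded convergence, $u/\lambda\to u_1=\nabla\rho(\kappa\sD+\sG_0)$. This matrix is independent of $\sW$, so $\Pi_\cA u_1=k_1\sD+k_2\sG_0$ for some constants $k_1,k_2$. For fixed $D\ne0$, the function $t\mapsto\E\rho(tD+\sG_0)$ is even, convex, analytic and unbounded. Its derivative at $\kappa$ is therefore positive, and so $k_1>0$.

We have $\Gamma^{-1}\sW=(\kappa\Omega_x+\tilde E_x)\sW(\kappa\Omega_y+\tilde E_y)$. By ($*$) and $\sW\perp\sD$,
\[
\ip{\sD}{\Gamma^{-1}\sW}=\kappa^2\ip{\sD}{\Omega_x\sW\Omega_y}=\kappa^2|\sD|^2|\sW|^2 .
\]
The expansion of $1/Q_j$ gives $\ip{\tilde E_j}{\Gamma^{-1}\sW}=\kappa\gamma\,\mathrm{Var}(1/Q_j)\ip{\Omega_x\sW\Omega_y}{\sI}$, which is the same for $j=x$ and $j=y$. Hence $\ip{\sG_0}{\Gamma^{-1}\sW}=0$, and
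\[
\beta=\ip{R}{\sW}/|\sW|^2=-\lambda k_1\kappa^2|\sD|^2+o(\lambda).
\]
In both cases, $\beta\ne0$ for all small $\lambda$.

By strong convexity, $\psi$ is continuous in $\lambda$. So are $\tau=|\Pi_\cN\psi|/|\Pi_\cN u|$ and $R$. The solutions $(\lambda,\tau,\sigma,M)$ of (\ref{sys}) thus form a continuous graph over $(0,\infty)$. The equations are real analytic. Indeed, $\eta_\theta(A)=\theta\eta_1(A/\theta)$, so the parameters enter the expectations through a Gaussian density, and $(\sW,\sD)$ is bounded. The solutions with $\beta=0$ therefore form a real analytic set contained in this graph.

By Sullivan's theorem \cite{Sul}, the link of a point in a real analytic set has even Euler characteristic. A set of dimension at most one thus has an even number of half-branches at each point. So if zeros of $\beta$ accumulate at some $\lambda_1>0$, then $\beta$ vanishes on both sides of $\lambda_1$. The set of such $\lambda_1$ is open and closed in $(0,\infty)$, and it omits small values. It is therefore empty. $\quad\Box$

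{\it Proof of Theorem 2(ii)}. Given $\sD=0$ and $\beta\sW=A$, let $\pi(A)$ be the limiting probability of not being selected. Put $\sG_\pm=\sigma(\sG\pm\sG')/2$. These are independent, and $\sG_+$ is nondegenerate because $r>-1$. Given $\sG_-$, the event is that $A+\sG_+$ lies in the bounded symmetric convex set $\{X:\rho^*(X\pm\sG_-)\le\tau\lambda\}$.

Anderson's inequality \cite{And} states that the centered Gaussian measure of a symmetric convex set does not increase as the set is translated along a ray. So $t\mapsto\pi(tA)$ is nonincreasing for $t\ge0$. For $A\ne0$ this function is analytic, positive at zero, and tends to zero. Hence $\pi(A)<\pi(0)$. $\quad\Box$

{\it Proof of Theorem 2(iii)}. Put $c_\infty=(g_x-g_y)/h_{xy}$ and $u_\infty=\sB-c_\infty\Gamma\sI$, which lies in $\cG$. Let $e=\psi-c_\infty\sI$. Since $J_\lambda(\psi)\le0$, (\ref{coer}) and Lemma 5 show that $e$ is bounded and $\E\rho(e^\circ)\to0$ as $\lambda\to\infty$. From $J_\lambda(\psi)\le J_\lambda(c_\infty\sI)$ we get $\frac12\ip{e}{\Gamma e}\le\ip{u_\infty}{e}\to0$. By Lemma 5, $e\to0$. Since $\tau\ge1/\|\Gamma\|$, it follows that $\sR/\tau\to u_\infty$.

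The part of $u_\infty$ free of $x$ and $y$ is $\Sigma_x(\sD-c_\infty\sI)\Sigma_y$. From $\gamma=1/g_j+v_{jj}g_j$ we obtain $c_\infty=-g_x\ip{\sD}{\sW_x}-g_y\ip{\sD}{\sW_y}$. So by Lemma 4(a),
\[
\ip{u_\infty}{\sW_x}=\ip{u_\infty}{\Omega_x}=\ip{\sD-c_\infty\sI}{\Sigma_y}=-g_y^2\ip{\sD}{\sW_y}-c_\infty g_y=g_xg_y\ip{\sD}{\sW_x},
\]
and likewise for $\sW_y$. Hence $u_\infty=g_xg_y\sD+\sigma_\infty\sG$, where $\sigma_\infty>0$ by Lemma 4(b). This limit does not depend on the penalty. In particular,
\begin{equation}\label{large}
\alpha/\tau\to g_xg_y,\qquad\beta/\tau\to0,\qquad\sigma/\tau\to\sigma_\infty .
\end{equation}

If $G$ has i.i.d.\ $N(0,1)$ entries, then uniformly over bounded $A$,
\[
\ln P\big(\rho^*(A+G)>t\big)=-\tfrac12\big(t-\rho^*(A)\big)^2+O(\ln t).
\]
The upper bound uses the triangle inequality, and the lower bound uses a one-dimensional projection. The maximum in (\ref{roc}) changes probabilities by a factor of at most two. Take $t=\tau\lambda\sqrt m/\sigma\to\infty$. By (\ref{large}),
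\[
\ln\mathrm{FPR}=-\tfrac12t^2+o(t),\qquad\ln\mathrm{TPR}=-\tfrac12t^2+t\,\frac{\sqrt m\,g_xg_y}{\sigma_\infty}\,\mathrm{ess\,sup}\,\rho^*(\sD)+o(t).
\]
The claim follows, with $C_0=\sqrt{2m}\,g_xg_y/\sigma_\infty$. $\quad\Box$

{\it Proof of Theorem 3}. Step 1 of Sec.~\ref{cal} is consistent by Lemma 4(a).

For Step 2, consider a group $g\ne0$ of $\psi^\circ$. On it, $\nabla\eta$ has the eigenvalue $1$ once and the eigenvalue $\|g\|_F/(\|g\|_F+\tau\lambda)$ with multiplicity $m_0-1$. As in the proof of Theorem 1(iii), $\hat a(t)$ tends to a nonincreasing function $a(t)\in(0,1)$ with $a(\tau)=a$. The value $T(z)$ is nondecreasing in $a$ and, for $z>0$, strictly decreasing in $\tau$. So $d^{-2}\tr\,T(\hat\Gamma)$ is a continuous decreasing function of $t$, whose limit is strictly decreasing and vanishes at $\tau$. Hence $\hat\tau$ exists w.h.p.\ and $(\hat\tau,\hat a)\to(\tau,a)$. It follows that $\tilde R\lto R$ and $\hat Y\lto V+\sZ$.

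For Step 3, we have $\sZ\perp\cA$, so Lemma 4(a) gives
\[
\ip{\hat Y}{I}\to\ip{V}{\sI},\qquad\ip{\hat Y}{\hat g_jI-\hat\Sigma_j}\to g_j^2\ip{V}{\sW_j}.
\]
The matrix $(v_{ij})$ is nonsingular, so the coordinates of $\hat V$ converge. The operators on $\cA$ are locally bounded and strongly continuous in $(\gamma,\delta_x,\delta_y,v_{ij})$. Hence $\Pi_\cL R_0$ is continuous in all its inputs, and (\ref{sys}) gives $(\hat\alpha,\hat\beta)\to(\alpha,\beta)$.

For Step 4, $\hat C$ has a limit in $\cH_0\cap\cG$. By Lemma 4(a), the projection of this limit onto $\cL$ is $\alpha\sD+\beta\sW-\beta\sW=\alpha\sD$. Its projection onto $\cA^\perp$ is nonzero by Lemma 4(c). So the limit equals $\alpha\sD+\varsigma\sG$, for a standard block $\sG$ independent of $(\sW,\sD)$ and some $\varsigma>0$. This gives $\hat\varsigma\to\varsigma$. Conditioning on events as in Theorem 1(iii) proves (i).

For (ii), $\alpha\ne0$ for large $\lambda$ by (\ref{large}). By (i), the empirical distribution function $\hat F$ of the $p$-values converges uniformly to $F(t)=\pi_0t+(1-\pi_0)F_1(t)$. Here $F_1$ is a mixture of power functions of noncentral $\chi^2_{m^2}$ laws. Their likelihood ratios against the central law are strictly increasing and unbounded. So $F(t)/t$ decreases strictly from $\infty$ to $1$ on $(0,1]$, and $F(t)=t/q$ has exactly one positive root $t_*$. The Benjamini--Hochberg threshold $\sup\{t:\hat F(t)\ge t/q\}$ therefore tends to $t_*$. The false discovery proportion tends to $\pi_0t_*/F(t_*)=\pi_0q$, and the true positive rate tends to $F_1(t_*)>0$. $\quad\Box$

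\end{document}
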